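\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}

\newcommand{\etal}{\underline{\eta}}
\newcommand{\etau}{\overline{\eta}}
\newcommand{\wc}{w_{\mathrm{card}}}
\newcommand{\wpre}{w_{\mathrm{pre}}}

\title{The cost of stabilizing early cooperation\\ in maxmin fair division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who share a cake by the maxmin rule may form coalitions before it is cut, each coalition being weighted by what it could obtain by trading afterwards. We ask what subsidy gives the resulting game a nonempty core. If $E$ is the total utility of the maxmin division, $W$ the largest total utility and $D=W-E$, the worst case is exactly $D(W^2-D)/(W^2-DE)$. Hence $4/3$ of the gain from cooperation suffices for any number of players, and no smaller constant does. We also find the exact worst case for pessimistic and for optimistic coalitions. Three players never need a subsidy, while a population of twins typically does.
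\end{abstract}

\section{Introduction}

A division that treats everybody equally usually leaves something to be gained. Suppose that a referee cuts a cake for $n$ children by the maxmin rule of Dubins and Spanier \cite{ds61}. The values that the children attach to their slices add up to a number $E$, which is in general smaller than the largest possible total $W$. If utility can be transferred, the difference $D=W-E$ is a reason to cooperate. The children must then find a way of sharing $W$ that no group wants to walk away from, that is, a point in the core of a coalitional game.

When cooperation begins after the cake is cut, such a point always exists: the games obtained by exchanging parts of the slices are totally balanced (Legut \cite{l90}; Legut, Potters and Tijs \cite{lpt94}). Dall'Aglio, Branzei and Tijs \cite{dbt09} let coalitions form before the cut and face each other in a weighted maxmin problem. Dall'Aglio and Di Luca \cite{dd14} gave an algorithm for this problem, and computed the games and their Shapley values under two systems of weights. With the first, $\wc$, a coalition counts for its size. The equal split of $W$ is then in the core, but a coalition may prefer to postpone its agreement until after the cut. The second system, $\wpre$, removes this defect by letting a coalition count for what it would earn by postponing.

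Our question is how much stability this repair costs. The five players example of \cite{dd14} gives a first warning: under $\wpre$ the Shapley value pays $1.615$ to the coalition $\{3,4,5\}$, which is worth $1.625$. We measure instability by the least subsidy to the grand coalition that makes the core nonempty. This is the cost of stability of Bachrach et al.\ \cite{bem09}; see also Bejan and G\'omez \cite{bg09}. The general bounds of \cite{bem09} are of order $nW$, or $\sqrt n\,W$ for superadditive games. Their bound that is independent of $n$ requires anonymity and superadditivity, and our game need not have either property.

What a coalition obtains depends on how the other players group, so we treat the three usual expectations about them. In each case we find the exact worst case for all values of $E$ and $W$ (Theorems \ref{upper} and \ref{lower}).
\begin{center}
\begin{tabular}{lc}
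\toprule
A coalition expects the others to & Worst-case subsidy\\
\midrule
group in the way it likes least & $D$\\[4pt]
stay single (the game of \cite{dbt09,dd14}) & $D\,\dfrac{W^2-D}{W^2-DE}$\\[10pt]
group in the way it likes most & $D\,W/E$\\
\bottomrule
\end{tabular}
\end{center}
The middle entry is at most $\frac43D$, and the constant is best possible. Every system of weights that keeps the advantages of both $\wc$ and $\wpre$ needs $D$ in the worst case, so $\wpre$ is within a factor $4/3$ of the best such system.

We know of no earlier bound on the subsidy that is specific to these games. Our account of \cite{dbt09} rests on its abstract and on \cite{dd14}, and we claim no priority for the bare fact that the core can be empty. Sharp partitioning inequalities in terms of $W$ go back to Elton, Hill and Kertz \cite{ehk86}. Our extremal cakes are related to those of Caragiannis et al.\ \cite{ckkk12}, who combine identical players with players of narrow tastes to bound the price of fairness.

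Section 2 sets up the games and the geometry we need. Section 3 proves the upper and the lower bounds. Section 4 studies the dependence on $n$, shows that instability is typical when every player has a twin, and works out an example. Section 5 closes with some open questions.

\section{The model and the stability problem with coalitions}

The cake $C$ is a Borel subset of a Euclidean space, and all partitions of $C$ are measurable. Each player $i\in N=\{1,\ldots,n\}$ has a probability measure $\mu_i$ on $C$, with density $f_i$ with respect to a finite measure $\nu$. We use the assumptions of \cite{dd14} in the following form.
\begin{description}
\item{a)} \emph{Complete divisibility (CD):} every $\mu_i$ is nonatomic.
\item{b)} \emph{Mutual absolute continuity (MAC):} all the $\mu_i$ have the same null sets.
\item{c)} \emph{Relative disagreement (RD)} of players $i$ and $j$: for every constant $\lambda$ the set $\{f_i=\lambda f_j\}$ is $\mu_i$-null.
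\end{description}
Only (CD) is a standing assumption. The maxmin value is
$$v=\max_{(B_1,\ldots,B_n)}\ \min_{i\in N}\mu_i(B_i),$$
where the maximum is over the partitions of $C$. A maxmin partition $A^*=(A_1^*,\ldots,A_n^*)$ is \emph{equitable} if $\mu_i(A_i^*)=v$ for all $i$. Under (MAC) every maxmin partition is equitable \cite{ds61}.

\begin{defin}
A \emph{problem} consists of measures $\mu_1,\ldots,\mu_n$ and an equitable maxmin partition $A^*$. It is \emph{regular} if (MAC) holds, (RD) holds for every pair of distinct players, and the maxmin partition is unique up to null sets.
\end{defin}

Our upper bounds hold for all problems. They will be matched by regular ones, so the lower bounds owe nothing to the way ties are broken.

A nonempty coalition $S$ divides its share efficiently among its members, so its measure $\mu_S$ has density $f_S=\max_{i\in S}f_i$. Given a partition $\Gamma$ of $N$ and positive weights $\omega(S)$, put
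$$v(\Gamma,\omega)=\max_{(B_T)_{T\in\Gamma}}\ \min_{T\in\Gamma}\frac{\mu_T(B_T)}{\omega(T)},
\qquad
\eta(S,\omega)=\omega(S)\,v(\Gamma_S,\omega),$$
where $\Gamma_S$ consists of $S$ and the singletons outside $S$. Multiplying all weights by a constant does not change $\eta(\cdot,\omega)$. The two systems of \cite{dbt09,dd14} are
$$\wc(S)=|S|,\qquad \wpre(S)=\mu_S\Big(\bigcup_{i\in S}A_i^*\Big).$$
From now on we write $w=\wpre$, $t_\Gamma=v(\Gamma,w)$ and $w(\Gamma)=\sum_{T\in\Gamma}w(T)$. We study the games
$$\etal(S)=w(S)\min_{\Gamma\ni S}t_\Gamma,\qquad
\eta(S)=w(S)\,t_{\Gamma_S},\qquad
\etau(S)=w(S)\max_{\Gamma\ni S}t_\Gamma .$$
The middle one is $\eta(\cdot,\wpre)$. It is described in \cite{dd14} as a guarantee against any behaviour of the outsiders. With these weights the guarantee is in fact $\etal$, which can be smaller (Section \ref{example}).

For $y\in\mathbb R^N$ we write $y(S)=\sum_{i\in S}y_i$. We also put
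$$E=nv,\qquad W=\mu_N(C),\qquad D=W-E,\qquad x_i=\mu_N(A_i^*).$$

\begin{defin}
Let $\xi$ be a game with $\xi(N)=W$. A vector $y$ is \emph{stable} for $\xi$ if $y(S)\ge\xi(S)$ for all nonempty $S\subseteq N$. The \emph{subsidy} of $\xi$ is
$$\sigma(\xi)=\min\{y(N): y\text{ is stable for }\xi\}-W .$$
\end{defin}

The subsidy is nondecreasing and continuous in $\xi$, and it vanishes exactly when the core is nonempty.

\subsection{The supporting hyperplane}

For finitely many finite nonatomic measures, the matrices of values that they give to the pieces of a partition into a fixed number of sets form a compact convex set \cite{ds61}. Together with the minimax theorem, this gives the known formula (see \cite{lw88,d01,dd14})
\begin{equation}\label{minimax}
v=\min_{\alpha\in\Delta_{n-1}}g(\alpha),\qquad
g(\alpha)=\max_{(B_1,\ldots,B_n)}\sum_{i}\alpha_i\mu_i(B_i)=\int_C\max_i\alpha_if_i\,d\nu ,
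\end{equation}
where $\Delta_{n-1}$ is the unit simplex. The formula does not need the measures to be normalized, and $g$ is defined for all nonnegative vectors. We fix a minimizer $\alpha$, so that
\begin{equation}\label{support}
\sum_{i\in N}\alpha_i\mu_i(B_i)\le v\qquad\text{for every partition }(B_1,\ldots,B_n).
\end{equation}

\begin{prop}\label{basic}
In every problem:
\begin{enumerate}
\item[(i)] $|S|v\le w(S)\le x(S)$ for all $S$, and $x(N)=W$;
\item[(ii)] $\alpha_i\le v$ for all $i$, and $1\le E\le W\le n$;
\item[(iii)] $1\le t_\Gamma\le W/w(\Gamma)\le W/E$ for all $\Gamma$;
\item[(iv)] $t_{\Gamma_S}\,(1-\alpha(S))\le1$ for all $S$.
\end{enumerate}
In particular $w\le\etal\le\eta\le\etau$, and all four games give $W$ to $N$.
\end{prop}

\begin{proof}
Part (i) follows from $\mu_i\le\mu_S\le\mu_N$ for $i\in S$. Giving the whole cake to $i$ in \eqref{support} shows that $\alpha_i\le v$, and summing gives $E\ge1$. Also $E\le W$ by (i), and $W\le\sum_i\mu_i(C)=n$.

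Giving each $T\in\Gamma$ the slices $A_i^*$ of its members shows that $t_\Gamma\ge1$. An optimal partition for $\Gamma$ satisfies $t_\Gamma w(\Gamma)\le\sum_T\mu_T(B_T)\le W$, and $w(\Gamma)\ge E$ by (i). Finally, an optimal partition for $\Gamma_S$ gives at least $t_{\Gamma_S}v$ to every player outside $S$, so (iv) follows from \eqref{support}.
\end{proof}

By (i), $x$ is in the core of the game $w$ of late cooperation, in line with \cite{l90,lpt94}. The stable vectors of the next section are corrections of $x$.

\section{Upper and lower bounds for the subsidy}

We begin with the upper bounds. Each comes with an explicit stable vector.

\begin{teo}\label{upper}
In every problem,
$$\sigma(\etal)\le D,\qquad
\sigma(\eta)\le D\,\frac{W^2-D}{W^2-DE},\qquad
\sigma(\etau)\le D\,\frac WE .$$
\end{teo}

\begin{proof}
\emph{The game $\etau$.} By Proposition \ref{basic}, the vector $(W/E)x$ is stable, and its total is $W+DW/E$. This settles all three games when $D=0$, so assume $D>0$.

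\emph{The game $\etal$.} Let $(U_1,\ldots,U_n)$ be a partition with $f_j=f_N$ on $U_j$, and let $f^*$ be equal to $f_i$ on $A_i^*$. Put $z_j=\int_{U_j}(f_N-f^*)\,d\nu\ge0$, so that $z(N)=D$. Let $S\ne N$ and $T=N\setminus S$. Proposition \ref{basic}(iii) for $\Gamma=\{S,T\}$ gives
$$\etal(S)\le W-w(T)=x(S)+\sum_{i\in T}\int_{A_i^*}(f_N-f_T)\,d\nu\le x(S)+z(S).$$
For the last step, note that the integrand vanishes on $U_j$ for $j\in T$, and is at most $f_N-f^*$ on $A_i^*$ for $i\in T$. Hence $x+z$ is stable.

\emph{The game $\eta$.} Put
\begin{equation}\label{rtheta}
r=\frac EW,\qquad\theta_0=r(1-r)=\frac{DE}{W^2}.
\end{equation}
The convex function $\varphi(\theta)=\theta/(1-\theta)$ on $[0,1)$ lies above its tangent at $\theta_0$, which is
$$L(\theta)=\frac{\theta-\theta_0^2}{(1-\theta_0)^2}.$$
Define
$$\kappa_1=W-1-(E-1)\frac{1-r^2+r^3}{(1-\theta_0)^2},\qquad
\kappa_2=L(1-r),\qquad
\kappa_3=\frac{(E-1)\theta_0^2}{D(1-\theta_0)^2}.$$
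Then $\kappa_2,\kappa_3\ge0$. Since $W\theta_0^2/D=r^2(1-r)$, comparing coefficients gives
\begin{equation}\label{id1}
\kappa_1\theta+\kappa_3(D-W\theta)=(W-1)\theta-(E-1)L(\theta)\qquad\text{for all }\theta .
\end{equation}
Since $W-1-D/E=(E-1)/r$ and $(1-\theta_0)^2-r(1-r^2+r^3)=(1-r)^3$, we also have
\begin{equation}\label{id2}
\kappa_1-\frac DE=\frac{(E-1)(1-r)^3}{r(1-\theta_0)^2}\ge0 .
\end{equation}
We show that the following vector is stable:
\begin{equation}\label{payoff}
y_i=x_i+\kappa_1\alpha_i+\kappa_2(v-\alpha_i)+\kappa_3(x_i-v).
\end{equation}

Fix $S$ and write $w(S)=a+q+d$, where
$$a=\alpha(S),\qquad q=|S|v-\alpha(S),\qquad d=w(S)-|S|v .$$
Let $\theta=1-1/t_{\Gamma_S}$, so that $\eta(S)=w(S)+\varphi(\theta)w(S)$. We have $w(\Gamma_S)=E+d$, so Proposition \ref{basic} yields
\begin{equation}\label{region}
0\le\theta\le a,\qquad 0\le q\le E-1,\qquad d\ge0,\qquad W\theta+d\le D .
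\end{equation}
Since $w(S)\le x(S)$ and $d\le x(S)-|S|v$, it suffices to prove that all real numbers satisfying \eqref{region} also satisfy
\begin{equation}\label{key}
\varphi(\theta)(a+q+d)\le\kappa_1a+\kappa_2q+\kappa_3d .
\end{equation}

By \eqref{region} we have $\theta\le1-r$, so $\varphi(\theta)\le D/E\le\kappa_1$ by \eqref{id2}. It is therefore enough to treat $a=\theta$. For fixed $q$ and $d$, the left side $\varphi(\theta)(\theta+q+d)$ is then convex in $\theta$, and the right side is affine. So we need only check the endpoints $\theta=0$ and $\theta=(D-d)/W$. At the first, the left side is zero. At the second,
$$\theta+q+d=(W-1)(1-\theta)-(E-1-q),$$
and the left side equals $(W-1)\theta-(E-1-q)\varphi(\theta)$. By \eqref{id1}, the right side exceeds it by
$$(E-1-q)\big(\varphi(\theta)-L(\theta)\big)+q\big(L(1-r)-L(\theta)\big)\ge0 .$$
This proves \eqref{key}. The subsidy used by $y$ is
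\begin{equation}\label{total}
\kappa_1+\kappa_2(E-1)+\kappa_3D=W-1-\frac{(E-1)r}{1-\theta_0}=D\,\frac{W^2-D}{W^2-DE},
\end{equation}
as required.
\end{proof}

We now show that none of the three bounds can be improved, whatever the values of $E$ and $W$. A single family of cakes serves for all of them.

Take positive integers $\ell,h,K$ and a number $c\in(0,1]$ with $h\le cK$. The cake is $[0,\ell+1)$ and $\nu$ is Lebesgue measure. We call $I_0=[0,1)$ the \emph{dough} and $I_\tau=[\tau,\tau+1)$, $1\le\tau\le\ell$, the \emph{cherries}. There are $K$ \emph{plain} players, with density $\mathbf 1_{I_0}$. There are also $h$ \emph{teams} of $\ell$ \emph{specialists}. Each team has one specialist for each cherry $I_\tau$, with density $(1-c)\mathbf 1_{I_0}+c\mathbf 1_{I_\tau}$.

Give every plain player an interval of dough of length $1/K$, and every specialist an interval of length $1/(cK)$ in his cherry. Cut the \emph{leftover} of the cherries into finitely many intervals and hand them to some of the plain players, whom we call \emph{owners}. Everybody receives the value $1/K$, and the plain players cannot all receive more. This is therefore an equitable maxmin partition $A^*$. We call the result a \emph{test problem}. Its parameters are
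$$v=1/K,\qquad E=1+h\ell/K,\qquad W=1+c\ell,$$
and the leftover has $\mu_N$-measure $D$.

Call a coalition \emph{complete} if it contains a plain player and a whole team. A complete coalition $T$ has $\mu_T=\mu_N$. Hence $w(T)$ is $|T|v$ plus the $\mu_N$-measure of the leftover owned by its members.

\begin{lem}\label{complete}
In a test problem, let $\Gamma$ consist of singletons and one or more complete coalitions, and let $k$ be the number of plain singletons. Then, with $K/0=\infty$,
$$t_\Gamma=\min\{K/k,\ W/w(\Gamma)\}.$$
\end{lem}

\begin{proof}
Call the minimum $t$. The plain singletons cannot all receive more than $1/k$, so $t_\Gamma\le t$ by Proposition \ref{basic}(iii).

Conversely, give each plain singleton dough of length $t/K$, which is possible because $tk\le K$. Give each specialist singleton a length $t/(cK)$ of his cherry, which is possible because
$$\frac{th}{cK}\le\frac WE\cdot\frac{E-1}{W-1}\le1 .$$
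Each of these pieces is worth $tv$ both to its recipient and under $\mu_N$. Since $t\,w(\Gamma)\le W$, the rest of the cake can be divided so that every complete $T\in\Gamma$ receives $\mu_N$-measure at least $t\,w(T)$.
\end{proof}

The next lemma lets us pass from test problems to regular ones.

\begin{lem}\label{regular}
For every test problem there are regular problems with the same players whose values of $E$, $W$, $w$, $\etal$, $\eta$, $\etau$ and $\eta(\cdot,\wc)$ are arbitrarily close to those of the test problem.
\end{lem}

\begin{proof}
Let $\psi_i$ and $\chi_i$ be the probability densities proportional to $(1+s)^i$ on $A_i^*$ and on $C\setminus A_i^*$ respectively, and zero elsewhere. For $\varepsilon,\delta\in(0,1)$ put
$$f_i'=(1-\varepsilon)f_i+\varepsilon\big((1-\delta)\psi_i+\delta\chi_i\big).$$
These densities are positive, so (MAC) holds. The cake splits into finitely many intervals on which every $f_i'$ is a polynomial of degree exactly $i$, so (RD) holds. Every player values his slice of $A^*$ at $v'=(1-\varepsilon)v+\varepsilon(1-\delta)$.

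Choose $\pi>0$ with $\psi_i\ge\pi$ on $A_i^*$ for all $i$. Let $\beta_i=1$ for plain players and $\beta_i=\varepsilon\pi/2$ for specialists. We claim that, for small $\delta$,
\begin{equation}\label{strict}
\beta_if_i'>\beta_jf_j'\quad\text{on }A_i^*,\qquad j\ne i .
\end{equation}
First let $\delta=0$. On $A_i^*$ we then have $f_i'\ge(1-\varepsilon)f_i+\varepsilon\pi$ and $f_j'=(1-\varepsilon)f_j\le1$. If $i$ and $j$ are both plain or both specialists, then $f_i\ge f_j$ on $A_i^*$. If only $i$ is a specialist, then $f_j=0$ on $A_i^*$. If only $j$ is a specialist, then $\beta_jf_j'\le\varepsilon\pi/2$. In each case \eqref{strict} holds with a margin bounded away from zero. All densities are bounded, so it persists for small $\delta>0$.

By \eqref{strict}, $A^*$ is the only maximizer of $\sum_i\beta_i\mu_i'(B_i)$, up to null sets. Any partition giving everybody at least $v'$ is also a maximizer. So $A^*$ is the unique maxmin partition, and the new problem is regular. Finally, $|\mu_S'(B)-\mu_S(B)|\le2n\varepsilon$ for all $S$ and $B$, and all weights are at least $1/n$. Hence the listed quantities converge as $\varepsilon\to0$.
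\end{proof}

To compare $\wpre$ with other weights later on, we add a fourth game,
$$\zeta(S)=\max\{w(S),\ \eta(S,\wc)\}.$$

\begin{teo}\label{lower}
Let $1\le E<W$ be real numbers and $D=W-E$. There is a sequence of regular problems whose parameters converge to $E$ and $W$, and along which
$$\sigma(\etal)\to D,\qquad
\sigma(\eta)\to D\,\frac{W^2-D}{W^2-DE},\qquad
\sigma(\etau)\to D\,\frac WE,$$
and $\liminf\sigma(\zeta)\ge D$.
\end{teo}

\begin{proof}
By Theorem \ref{upper} and Lemma \ref{regular}, it suffices to bound the four lower limits from below along a sequence of test problems. Choose $\ell$ and $c\in(0,1]$ with $c\ell=W-1$. For large $m$ take
$$K=m^2,\qquad h=m+\lfloor(E-1)m^2/\ell\rfloor,$$
and let $m$ owners hold equal parts of the leftover. Since $h/K\to(E-1)/\ell<c$, these are test problems, and their parameters converge to $E$ and $W$.

Fix one of the four games. For each $m$ take a stable vector $y$ with the least total; its entries are nonnegative. Pass to a subsequence along which $y(N)$ tends to its lower limit $Y$, which we may assume finite. We may also assume that the total payments to the plain non-owners, to the specialists and to the owners converge to $Y_1$, $Y_2$ and $Y_3$. Thus $Y=Y_1+Y_2+Y_3$.

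For $a,b,e\in[0,1]$, let $S=S(a,b,e)$ consist of
\begin{itemize}
\item the $\max\{1,\lceil a(K-m)\rceil\}$ worst paid plain non-owners,
\item the $\max\{1,\lceil bh\rceil\}$ worst paid teams,
\item the $\lceil em\rceil$ worst paid owners.
\end{itemize}
This coalition is complete, and
\begin{equation}\label{cheap}
\limsup y(S)\le aY_1+bY_2+eY_3 .
\end{equation}
Moreover $w(S)\to a+b(E-1)+eD$ and $w(\Gamma_S)\to E+eD$. By Lemma \ref{complete},
\begin{equation}\label{limit}
\eta(S)\to\big(a+b(E-1)+eD\big)\min\Big\{\frac1{1-a},\ \frac W{E+eD}\Big\}.
\end{equation}

\emph{The game $\eta$.} With $r$ and $\theta_0$ as in \eqref{rtheta}, consider $S(1-r,1,0)$ and $S(\theta_0,0,1-r)$. For the first, both terms of the minimum in \eqref{limit} equal $1/r$. For the second, both equal $1/(1-\theta_0)$. Stability and \eqref{cheap} give, after division by $1-r$ in the second case,
$$(1-r)Y_1+Y_2\ge W-1,\qquad rY_1+Y_3\ge\frac{r+D}{1-\theta_0}.$$
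Adding the two inequalities,
$$Y-W\ge\frac{r+D}{1-\theta_0}-1=\frac{D-(1-r)^2}{1-\theta_0}=D\,\frac{W^2-D}{W^2-DE}.$$

\emph{The games $\etal$ and $\zeta$.} Both are at least $w$, so the coalition $S(0,0,1)$ gives $Y_3\ge D$. Now let $S=S(1,1,0)$, the set of all players except the owners. A coalition $T$ of owners has $w(T)=|T|v$ and can pool the pieces that its members receive under $\Gamma_S$. Hence $t_\Gamma\ge t_{\Gamma_S}$ whenever $S\in\Gamma$, that is, $\etal(S)=\eta(S)$. Also $w(S)=|S|v$, so $\eta(S,\wc)=\eta(S)$. Since $\eta(S)\to W$ by \eqref{limit}, in both games $Y_1+Y_2\ge W$. Therefore $Y\ge W+D$.

\emph{The game $\etau$.} Let $S=S(e,e,e)$ with $0<e<1$. Let $\Gamma$ consist of $S$, the remaining owners as singletons, and one coalition of all other players, which is complete for large $m$. Then $w(S)\to eW$ and $w(\Gamma)\to E+eD$, and there are at most $m$ plain singletons. Lemma \ref{complete} gives $t_\Gamma\to W/(E+eD)$. By \eqref{cheap}, $Y\ge W^2/(E+eD)$. Letting $e\to0$ we obtain $Y-W\ge DW/E$.
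\end{proof}

Two simpler sharp bounds follow.

\begin{cor}\label{fourthirds}
In every problem, $\sigma(\eta)\le\frac43D$ and $\sigma(\eta)\le W-1$. Neither bound remains true, even for regular problems, if it is multiplied by a constant smaller than $1$.
\end{cor}

\begin{proof}
The first bound follows from Theorem \ref{upper} and $DE\le W^2/4$, and the second from \eqref{total}. For sharpness, apply Theorem \ref{lower} with $W=2E$ and $E$ large in the first case, and with $E=1$ in the second.
\end{proof}

One may hope to avoid the subsidy by choosing other weights. Call a system $\omega$ \emph{admissible} for a problem if, for all $i$ and $S$,
$$\omega(\{i\})=1,\qquad\omega(S)\ge|S|,\qquad\eta(S,\omega)\ge w(S).$$
In words, single players count equally, nobody loses weight by merging, and no coalition prefers to wait until the cake is cut. The system $\wpre/v$ is admissible by Proposition \ref{basic}.

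\begin{cor}\label{admissible}
For any choice of admissible weights in the problems of Theorem \ref{lower}, $\liminf\sigma(\eta(\cdot,\omega))\ge D$.
\end{cor}

\begin{proof}
Let $t=v(\Gamma_S,\wc)$. A partition attaining $t$ shows that $v(\Gamma_S,\omega)\ge t|S|/\omega(S)$, so $\eta(S,\omega)\ge\eta(S,\wc)$. Thus $\eta(\cdot,\omega)\ge\zeta$, and both games give $W$ to $N$.
\end{proof}

\section{The number of players}

The problems of Theorem \ref{lower} have many players. We now ask when instability first appears and how fast it grows.

\begin{prop}\label{three}
If $n\le3$, the games $\etal$, $\eta$ and $\etau$ have nonempty cores.
\end{prop}

\begin{proof}
It is enough to treat $\etau$, and we may assume $D>0$. For $n\le2$ the vector $x$ is in the core. For $n=3$, the Bondareva--Shapley theorem \cite{b63,s67} says that the core is nonempty if the worths add up to at most $W$ over every partition of $N$, and to at most $2W$ over the three pairs.

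For $\Gamma=\{\{i,j\},\{k\}\}$ we have $\etau(\{k\})=t_\Gamma v$ and $\etau(\{i,j\})=\eta(\{i,j\})$. By Proposition \ref{basic}(iii) their sum is at most $W$, and $t_\Gamma v\le W/3$. This covers the partitions and also gives $\eta(\{i,j\})\le W-v$.

Label the players so that $\alpha_1\ge\alpha_2\ge\alpha_3$. It remains to prove that
\begin{equation}\label{pairs}
\eta(\{1,2\})+\eta(\{2,3\})\le W+v .
\end{equation}
We have $\alpha_2>0$, since otherwise $v\ge\alpha_1=1$ and $D=0$. Let $\alpha'=(\alpha_2,\alpha_2,\alpha_3)$ and $\alpha''=(\alpha_1,\alpha_2,\alpha_2)$. At every point of $C$, the number $\max_i\alpha_i''f_i$ is the larger of $\max_i\alpha_if_i$ and $\alpha_2f_N$, while $\max_i\alpha_i'f_i$ is at most the smaller. Hence
$$g(\alpha')+g(\alpha'')\le v+\alpha_2W .$$
The optimal partitions for $\Gamma_{\{1,2\}}$ and $\Gamma_{\{2,3\}}$ show that
$$g(\alpha')\ge\alpha_2\,\eta(\{1,2\})+\alpha_3v,\qquad g(\alpha'')\ge\alpha_1v+\alpha_2\,\eta(\{2,3\}).$$
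Combining these three inequalities and dividing by $\alpha_2$ gives \eqref{pairs}.
\end{proof}

With more players, an empty core does not require a specially designed cake. Call two distinct players \emph{twins} if they have the same measure.

\begin{prop}\label{twins}
Suppose that (MAC) holds, that every player has a twin, and that (RD) holds for all pairs with different measures. If $D>0$, the cores of $\etal$, $\eta$ and $\etau$ are empty for every choice of $A^*$. They are also empty in every problem whose measures are close enough to these in total variation.
\end{prop}

\begin{proof}
Take $\nu=\sum_i\mu_i$, so that all densities are positive almost everywhere. Suppose that $y$ is in the core of $\etal$. Because of the twins, $\mu_{N\setminus\{i\}}=\mu_N$, and so $w(N\setminus\{i\})=W-x_i$. Only one partition of $N$ contains $N\setminus\{i\}$; let $t_i\ge1$ be its value. Then
$$\sum_i(W-x_i)=(n-1)W=\sum_iy(N\setminus\{i\})\ge\sum_it_i(W-x_i),$$
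which forces $t_i=1$ for all $i$.

Thus $(A_i^*,C\setminus A_i^*)$ is an equitable maxmin partition for the two measures $\mu_i/v$ and $\mu_N/(W-x_i)$. By \eqref{minimax} it maximizes a weighted sum of the two values. The weight of the first is positive, since $\mu_N(A_i^*)>0$. So there is $\lambda_i\ge0$ such that, almost everywhere,
$$f_i/f_N\ge\lambda_i\ \text{ on }A_i^*,\qquad f_i/f_N\le\lambda_i\ \text{ on }C\setminus A_i^* .$$
Let $i'$ be a twin of $i$. Then $\lambda_i\le f_i/f_N\le\lambda_{i'}$ on $A_i^*$, and $\lambda_{i'}\le f_i/f_N\le\lambda_i$ on $A_{i'}^*$. Both sets have positive measure, so $f_i=\lambda_if_N$ almost everywhere on $A_i^*$. If $\lambda_i<1$, then almost all of $A_i^*$ is covered by the sets $\{f_i=\lambda_if_j\}$ with $\mu_j\ne\mu_i$, and these are null by (RD). Hence $\lambda_i=1$ and $x_i=v$ for all $i$. This gives $D=0$, a contradiction. The other two games are at least $\etal$, so their cores are empty too.

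For the last claim, suppose that some problems with partitions $A^k$ and $\sigma(\etal)=0$ have measures converging to the $\mu_i$. By compactness of the range, along a subsequence the matrices $(\mu_S(A_i^k))_{S,i}$ converge to $(\mu_S(A_i))_{S,i}$ for some partition $A$. The maxmin values converge, so $A$ is an equitable maxmin partition for the $\mu_i$. The weights, and hence the games, converge to those defined by $A$. The limit problem then has $\sigma(\etal)=0$, which we have excluded.
\end{proof}

The hypotheses can be met for every $n\ge4$. On $[0,1]$, take $n-2$ players with density $1$ and two with density $2s$. A partition of total value $W$ gives $1/2$ to the first group and $3/4$ to the second. It cannot be equitable, so $D>0$.

Finally, let $\rho_n$ and $\overline\rho_n$ be the suprema of $\sigma(\eta)/W$ and $\sigma(\etau)/W$ over the regular problems with $n$ players. The first stays bounded and the second does not.

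\begin{prop}\label{growth}
For $n\ge4$ we have $1-16/n\le\rho_n\le1-1/n$. Moreover $\overline\rho_n=(1+o(1))\sqrt{n/2}$ as $n\to\infty$.
\end{prop}

\begin{proof}
By Lemma \ref{regular}, we may use test problems for the lower bounds.

\emph{Bounds for $\rho_n$.} The upper bound follows from Corollary \ref{fourthirds} and $W\le n$. For the lower bound take $c=1$, $h=2$, $\ell=\lfloor n/4\rfloor$ and $K=n-2\ell$, with two owners holding equal parts of the leftover. Then $K\ge n/2$, $E\le2$ and $W\ge n/4$. Split $N$ into two coalitions, each with one team, one owner and at least $(K-1)/2$ plain players in all. Their weights add up to $W$. For either of them, Lemma \ref{complete} gives
$$t_{\Gamma_S}\ge\min\Big\{\frac{2K}{K+1},\ \frac{2W}{W+E}\Big\}\ge2-\frac{16}n .$$
So every stable vector has total at least $(2-16/n)W$.

\emph{Upper bound for $\overline\rho_n$.} Put $\gamma_i=1-\alpha_i/v\in[0,1]$, so that $\gamma(N)=n(1-1/E)$, and fix $\delta\in(0,1)$. Let $u_i\le1$ be the values obtained when $S$ divides the whole cake efficiently. By \eqref{support}, $\sum_{i\in S}(1-\gamma_i)u_i\le1$. Hence, if $\gamma(S)\ge1-\delta$,
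$$\etau(S)\le\mu_S(C)\le1+\gamma(S)\le\frac{2\gamma(S)}{1-\delta}.$$
If instead $\gamma(S)<1-\delta$, then $\alpha_i>\delta v$ for all $i\in S$. Let $S$ redivide its own slices of $A^*$ efficiently while the others keep theirs. Then \eqref{support} gives $\delta\,w(S)\le\alpha(S)$, so $\etau(S)\le W\alpha(S)/\delta$ by Proposition \ref{basic}. Thus $2\gamma/(1-\delta)+W\alpha/\delta$ is stable. Together with Theorem \ref{upper}, this gives
$$1+\frac{\sigma(\etau)}W\le\min\Big\{\frac WE,\ \frac{2n(1-1/E)}{(1-\delta)W}\Big\}+\frac1\delta\le\sqrt{\frac n{2(1-\delta)}}+\frac1\delta .$$
Here we bounded the minimum by the geometric mean and used $\frac1E(1-\frac1E)\le\frac14$. Now take $\delta=n^{-1/4}$.

\emph{Lower bound for $\overline\rho_n$.} Take $c=1$, $\ell=2\lfloor\sqrt{n/2}\rfloor+1$, $h=\lfloor n/(2\ell)\rfloor$ and $K=n-h\ell\ge h\ell$. Then $W\sim\ell\sim\sqrt{2n}$, $h\sim\ell/4$ and $K\sim h\ell\sim n/2$. Pair each specialist with a different plain player, who owns a fraction $1/h$ of the leftover of that specialist's cherry. Each pair $S$ has $w(S)=1/K+1/h\sim4/\ell$.

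Fix a pair $S$, with cherry $I_\tau$, and split the other cherries into two equal groups $H_1$ and $H_2$. Divide $N\setminus S$ into $T_1$ and $T_2$ as follows. The specialists for $H_1$ and for $I_\tau$ go to $T_1$, and their partners to $T_2$. The specialists for $H_2$ go to $T_2$, and their partners to $T_1$. The unpaired players, who number at most $2\ell$, go to $T_1$.

Neither $T_1$ nor $T_2$ values any leftover that it owns, so $w(T_j)=|T_j|/K\to1$. Give $T_j$ the cherries in $H_j$, which it values at $(\ell-1)/2$. Give $S$ the dough and $I_\tau$, which it values at $2$. This shows that $t_{\{S,T_1,T_2\}}\ge(1-o(1))\ell/2$, and so $\etau(S)\ge2-o(1)$, uniformly in $S$. There are $h\ell$ disjoint pairs. Every stable vector therefore has total at least $(1-o(1))n=(1-o(1))\sqrt{n/2}\;W$.
\end{proof}

\subsection{A four players example}\label{example}

On $[0,1]$, let players 1 and 2 have density $1$, and players 3 and 4 density $2s$. A maxmin partition gives $[0,s_0]$ to the first two players, where $s_0=1-s_0^2$, that is, $s_0=(\sqrt5-1)/2$. Thus $v=s_0/2$, $W=5/4$ and $D=(s_0-1/2)^2$. Take $A_1^*=[0,s_0/2)$ and $A_2^*=[s_0/2,s_0]$. The whole gain from trade lies in $[1/2,s_0]$, which belongs to player 2. Table \ref{tab} lists four of the coalitions.

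\begin{table}[h]
\caption{Weights and worths in the example.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Coalition $S$ & $w(S)$ & $\etal(S)$ & $\eta(S)$\\
\midrule
$\{2,3\}$, $\{2,4\}$ & $2v+D$ & $2v+D$ & $2v+D$\\
$\{1,4\}$ & $2v$ & $2v$ & $2v+D/2$\\
$\{1,3,4\}$ & $3v$ & $3v+3D/4$ & $3v+3D/4$\\
\bottomrule
\end{tabular}
\end{table}

In the first row $w(\Gamma_S)=W$, so $t_{\Gamma_S}=1$. The same holds for the partition $\{\{1,4\},\{2,3\}\}$, which gives $\etal(\{1,4\})$. In the other two rows, each outsider can be given the value $W/4=5/16$ inside the half of the cake where his density is the larger. This attains $t_{\Gamma_S}=W/E$.

The example shows where the instability comes from. The pair $\{2,3\}$ is credited with all of $D$, because it could realize $D$ after the cut. The pair $\{1,4\}$ can realize nothing after the cut. By forming early, however, it lets the referee realize $D$, and it keeps half. The two claims add up to $W+D/2$, so $\eta$ is not superadditive. Pessimism does not remove the conflict: the coalitions $\{1\}$, $\{2,3\}$, $\{2,4\}$ and $\{1,3,4\}$ cover every player twice, and they give $\sigma(\etal)\ge3D/8$.

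\section{Concluding remarks}

The weights $\wpre$ make early cooperation at least as good as late cooperation, but from four players on they can destroy the core. No admissible system avoids this, and for $\wpre$ the damage is at most $4/3$ of the gain from cooperation. The payoff \eqref{payoff} that repairs it does not require the $2^n-1$ worths of the game. It is built from the maxmin partition and its supporting hyperplane, which are the objects that the subgradient method of \cite{dd14} approximates in the fully competitive case.

We leave two questions open.
\begin{itemize}
\item Our formulas are exact when the number of players is unrestricted. For fixed $n$ we know only that $n(1-\rho_n)$ lies between $1$ and $16$. Does it converge, and to what?
\item Proposition \ref{twins} shows that replicating the players typically empties the core. Is there a closed formula, in terms of the original densities, for the limit of the subsidy when the number of copies grows and copies receive equivalent slices?
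\end{itemize}

\end{document}
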